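# How much context does it take to sample from a self-normalized model?

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-normalized model can score one word without consulting the rest of the vocabulary. This paper asks whether it can also generate one. We consider models with $k$ classes whose scores each depend on at most $s$ of a set of independent features. Cost is the number of features read, with computation left unrestricted. For $s=k^{o(1)}$, we show that a model with normalizer variance $\sigma^2$ can be sampled to any fixed average total variation error with $(1+k\sigma^2)\,k^{o(1)}$ expected reads. The term $k\sigma^2$ is necessary in the worst case. An exactly self-normalized model can be sampled exactly with $O(s)\exp(O(\sqrt{\log k\log 2s}))$ expected reads. This cannot be improved to a polylogarithmic bound: we construct an exactly self-normalized sparse log-linear model that needs $\exp(\Omega(\sqrt{\log k}))$ steps, even from a hierarchical softmax with dense linear nodes.

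## 1 Introduction

This paper relates the variance of a model's normalizer to the cost of drawing a sample from the model.

There are two standard ways to avoid summing over a large vocabulary. A hierarchical softmax (Morin and Bengio, 2005) replaces the sum with a short sequence of locally normalized decisions. Self-normalization (Devlin et al., 2014) keeps the flat model and trains its scores to sum to roughly one. The first makes both scoring and sampling cheap. The second appears to help only with scoring, since knowing that the scores sum to one does not say where the large ones are.

Andreas and Klein (2015) began the theoretical study of self-normalization, with efficient classification and decoding as their motivation. They gave conditions under which normalizing parameters exist and generalize. Andreas et al. (2015) bounded the accompanying loss of likelihood, and Goldberger and Melamud (2018) studied the self-normalization produced by noise-contrastive estimation. None of these results concerns sampling. Fast softmax samplers rely instead on nearest-neighbor search or clustering of the output weights (Mussmann et al., 2017; Bendada and Salha-Galvan, 2026).

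The closest results come from complexity theory, where nonnegative local functions that sum to one underlie the partition bound (Jain and Klauck, 2010). For independent inputs, Harsha et al. (2016) turn such a family into a shallow decision tree that predicts a Boolean label. This does not yield a sample from all $k$ classes. Ben-David and Kundu (2024) show that a relaxed form of the partition bound can fall far below the cost of a search problem. For sampling, we know of only two general upper bounds. Evaluating every score takes $ks$ reads. Rejection sampling from an exactly self-normalized model on binary features takes $s2^s$. Neither is sublinear in $k$ once $s\ge\log_2 k$.

We take up two questions. *Why* should self-normalization help with sampling? We show that the cancellations which keep the normalizer constant can be followed, one feature at a time, to a correctly distributed class. *When* is no further saving possible? We give lower bounds that match the resulting exponents. Table 1 summarizes the answers.

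| Normalizer variance | Worst-case expected reads |
|---|---|
| $k^{-\alpha}$, for fixed $0<\alpha<1$ | $k^{1-\alpha+o(1)}$ |
| $0$ | $\exp\big((\log k)^{1/2+o(1)}\big)$ |

Table 1: Cost of sampling to a fixed error $0<\eta<1/3$, for independent features and $\log k\le s\le(\log k)^{O(1)}$.

## 2 Preliminaries

A *context* is a vector $x\in\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ of features, each taking finitely many values. A model assigns a score $f_y(x)\ge0$ to each of $k$ classes, and defines

$$p(y|x)=\frac{f_y(x)}{Z(x)},\qquad Z(x)=\sum_y f_y(x)>0. \tag{1}$$

The model is log-linear if $f_y(x)=\exp\{\theta_y^\top x+b_y\}$.

**Definition 1.** A model is *$s$-local*, for $s\ge1$, if each $f_y$ depends only on a set $S_y$ of at most $s$ features, called its *support*.

For a log-linear model, it suffices that each $\theta_y$ has at most $s$ nonzero entries. Scoring a given class then takes at most $s$ reads.

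**Definition 2.** A model is *exactly self-normalized* if $Z(x)=1$ for every $x\in\mathcal X$. Its *normalizer variance* under a context distribution is $\mathbb E(Z(X)-1)^2$.

This is the ordinary variance when the scores are scaled so that $\mathbb EZ=1$. Training objectives usually penalize $\log Z$ instead. If $Z\le M$ everywhere and $M\ge1$, then $\mathbb E(Z-1)^2\le M^2\,\mathbb E(\log Z)^2$.

Exact self-normalization can rest on cancellation between distant classes. For example, arrange $d$ bits in a cycle and give each position two classes, with scores $\frac1d\mathbf 1[x_i=x_{i+1}]$ and $\frac2d\mathbf 1[x_i<x_{i+1}]$. The scores sum to one because a cycle has as many rises as falls.

**Definition 3.** A *sampler* is a randomized procedure that knows the model and the context distribution, reads features of $x$ adaptively, and outputs a class with some law $q(\cdot|x)$. Its *cost* is the expected number of reads on a random context. Its *error* is $\mathbb E\,\mathrm{TV}(p(\cdot|X),q(\cdot|X))$.

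A sampler can be viewed as a locally normalized tree in which classes may occur at many leaves. Cost is the expected number of context-dependent nodes on a path. We do not restrict the size of the tree or the computation between reads.

Logarithms are natural unless marked otherwise, and we write

$$\Gamma=8s\exp\Big\{2\sqrt{\log(3k+1)\,\log(2s)}\Big\}. \tag{2}$$

If $s=k^{o(1)}$, then $\Gamma=k^{o(1)}$.

## 3 Why should self-normalization help with sampling?

We begin with the exact case.

**Theorem 1.** *Consider an exactly self-normalized $s$-local model and a product distribution $\mu$ on $\mathcal X$. There is a sampler that outputs exactly $p(\cdot|x)$ on every context and has cost at most $2\Gamma$ under $\mu$. Its cost is at most $2\kappa\Gamma$ under any context distribution whose marginal on each $S_y$ is pointwise at most $\kappa$ times that of $\mu$.*

*Proof sketch.* (Complete proofs are in the appendices.) Read the features that occur in more than a $1/L$ fraction of supports. There are at most $sL$ of them. Guess the other features, and draw a class for the guessed context.

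Now imagine correcting the guesses one at a time. A correction matters only if it touches the support of the current class. When it does, probability mass must be redistributed. Because $Z$ is constant, the redistribution takes place entirely among the classes that use the corrected feature. This is a problem of the same kind, with both sources and sinks, on a $1/L$ fraction of the classes. The recursion has depth about $\log k/\log L$ and loses a factor of $2s$ per level. Balancing this loss against $L$ gives Equation 2.

Following cancellations until a path ends is the idea behind the involution principle of Garsia and Milne (1981). It also underlies the correspondence between polynomial identities and path-following search problems (Göös et al., 2022). The step we add is to read the common features at each level, so that the number of classes controls the depth.

Trained models are only approximately self-normalized. Our main result gives the price of the approximation.

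**Theorem 2.** *Consider an $s$-local model with independent features and normalizer variance $\sigma^2$. For every $0<\eta<1$, there is a sampler with error at most $\eta$ and cost at most*

$$45\,\Gamma\,\Big(1+\frac{k\sigma^2}{\eta}\Big)\log\frac3\eta. \tag{3}$$

*Proof sketch.* Split $Z-1$ into $k$ orthogonal pieces, one on each support. Their second moments sum to $\sigma^2$, so little of their total mass lies above a threshold $\tau$ of order $\sigma^2/\eta$. Add a dummy class that tops each piece up to $\tau$. Apart from the small overflow, the scores now sum to the constant $1+k\tau$. Run the procedure behind Theorem 1, and retry whenever it returns a dummy.

Neither bound depends on the number of features, their alphabets, or the size of the weights. The product $k\sigma^2$ acts as an effective vocabulary size.

## 4 When is no further saving possible?

The variance term in Equation 3 is necessary, including its factor of $1/\eta$.

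**Theorem 3.** *Let $0<\sigma^2\le\eta<1/3$. For every $k$, there is a $1$-local log-linear model with $k$ classes, independent binary features, and normalizer variance at most $\sigma^2$, for which every sampler with error at most $\eta$ has cost at least $k\sigma^2/(9\eta)-1$.*

*Proof sketch.* Give each class its own rare feature that raises its score. The sampler must sometimes find a feature that is switched on.

A superpolylogarithmic factor is also necessary, even when $\sigma=0$. We prove this against a stronger kind of sampler.

**Definition 4.** A *threshold sampler* accesses $x\in\{\pm1\}^d$ through adaptively chosen tests $\theta^\top x\ge b$, with arbitrary real $\theta$ and $b$. Its cost is the expected number of tests.

Reading a feature is one test. A logistic decision is one test with a random threshold. An $r$-way softmax decision takes $r-1$ tests, by adding Gumbel noise to the logits and finding their maximum. Threshold samplers therefore include hierarchical softmaxes with linear nodes, and mixtures of them.

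**Theorem 4.** *There is a constant $c>0$ with the following property. For every sufficiently large $k$, there is an exactly self-normalized log-linear model on $\{\pm1\}^d$, for some $d$, with $k$ classes, locality $O(\sqrt{\log k})$, and feature weights in $\{0,\pm\frac12\log3\}$. Under uniform contexts, every threshold sampler for this model with cost at most $e^{c\sqrt{\log k}}$ has error at least $1-e^{-c\sqrt{\log k}}$, and satisfies*

$$\mathbb E\,\mathrm{KL}\big(p(\cdot|X)\,\|\,q(\cdot|X)\big)\ge c\sqrt{\log k}. \tag{4}$$

*Proof sketch.* Group the classes by templates, each of which selects some features and signs. A random collection of templates can be weighted so that, for every fixed context, the signed features of a random template have bounded independence. If the total score of a template is a low-degree polynomial, the normalizer is then constant. We choose a polynomial that puts nearly all of its mass on templates with an unusually large signed sum in both halves of the context. Small sets of templates overlap little, which makes such a template hard to find.

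The search problem in this construction resembles that of Yamakawa and Zhandry (2024). Our hardness argument follows the strategy that Göös et al. (2025) use for its two-party version. That random sets support bounded independence is due to Austrin and Håstad (2011). We prove the versions we need directly.

The mutual information between context and class in this model is $O(\sqrt{\log k})$. Equation 4 thus says that a shallow hierarchical softmax loses a constant fraction of the log-likelihood that the model gains over a unigram predictor.

## 5 Applications

The four theorems together determine the exponents in Table 1.

**Corollary 5.** *Fix $0<\eta<1/3$. Consider the largest cost required to sample with error $\eta$, over all $s$-local models with $k$ classes and independent features.*

1. *If $s=k^{o(1)}$ and the normalizer variance is at most $k^{-\alpha}$, for fixed $0<\alpha<1$, this cost is $k^{1-\alpha+o(1)}$.*
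2. *If $\log k\le s\le(\log k)^{O(1)}$ and the model is exactly self-normalized, this cost is $\exp((\log k)^{1/2+o(1)})$.*

*Both statements also hold for log-linear models alone.*

The first part combines Theorems 2 and 3, and the second combines Theorems 1 and 4.

Theorem 2 can also be read as an obstruction to training. Andreas et al. (2015) asked for lower bounds on normalization error that survive perturbation of the target distribution. Suppose the features are independent, and every sampler for a target with error $2\eta$ has cost at least $T$. By the triangle inequality, every $s$-local model within expected total variation $\eta$ of that target has

$$\sigma^2\ \ge\ \frac\eta k\Big(\frac{T}{45\,\Gamma\log(3/\eta)}-1\Big).$$

This is a bound of the requested kind for local models, with error measured on $Z$ rather than $\log Z$.

Some assumption on the contexts is needed in Theorem 2. Let $X$ be a uniformly random standard basis vector in $\{0,1\}^k$, and let $f_y(x)$ be proportional to $x_y+k^{-2}$. The normalizer is constant on the contexts that occur, but sampling requires a search through $\Omega(k)$ features. If the normalizer is controlled on all of $\mathcal X$, a weaker saving holds with no distributional assumption.

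**Proposition 6.** *An $s$-local model with $1/2\le Z\le2$ on all of $\mathcal X$ can be sampled exactly with at most $4s^{3/2}\sqrt k+4s$ expected reads on every context.*

## 6 Relation to neural networks

The upper bounds use only nonnegativity and locality of the scores. They apply to networks of any depth in which each output has a receptive field of at most $s$ features. They give no saving for a dense output layer in which every score depends on every feature. Theorem 4 allows dense nodes in the competing hierarchical softmax, but those nodes must be linear in the given features.

## 7 Conclusion

For local models on independent features, the normalizer variance determines the worst-case number of reads needed for sampling, up to subpolynomial factors. Exact self-normalization makes that number subpolynomial in the vocabulary size, but does not make it polylogarithmic. We have not bounded running time, and a factor of order $\sqrt{\log 2s}$ separates the exponents in Theorems 1 and 4. We also leave open whether Proposition 6 can be improved to $k^{o(1)}$ reads for exactly self-normalized models.

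## A Transporting mass

A *balanced system* is a finite family of terms $I=I^+\sqcup I^-$. Each term $a$ has a support $S_a$ of size at most $s$ and a function $f_a\ge0$ depending only on $x_{S_a}$. We require

$$\sum_{a\in I^+}f_a(x)=\sum_{b\in I^-}f_b(x)\qquad\text{for all }x\in\mathcal X.$$

A *transport* is a randomized procedure that is given $a\in I^+$ with $f_a(x)>0$ and can read features of $x$. It halts almost surely and returns $b\in I^-$ with probability $K_x(a,b)$, where

$$\sum_{a\in I^+}f_a(x)K_x(a,b)=f_b(x)\qquad\text{for all }b\in I^-,\ x\in\mathcal X. \tag{5}$$

Its *load* is $\Lambda(x)=\sum_{a\in I^+}f_a(x)\,\mathbb E[\text{reads}\mid a,x]$. Terms with $f_a(x)=0$ are omitted from both sums.

**Lemma 7.** *Fix a product distribution $\mu$ and a real number $L>2$. Let $C_0=0$ and $C_r=sL+2s(1+C_{r-1})$. Every balanced system with $|I|<(L/2)^r$ has a transport with $\Lambda\le\sum_{a\in I}\psi_a$, where each $\psi_a\ge0$ depends only on $x_{S_a}$ and $\mathbb E_\mu\psi_a\le C_r\,\mathbb E_\mu f_a$.*

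*Proof.* We use induction on $r$. The empty system is trivial, which covers $r=0$.

Call a feature *common* if it lies in the supports of more than $|I|/L$ terms. There are at most $sL$ common features. List the others as $j_1,\dots,j_\ell$.

*Junctions.* For a feature $j$ that is not common and values $u,v\in\mathcal X_j$, define a system $J(j,u,v)$. For each $a$ with $j\in S_a$, it has two terms with support $S_a\setminus\{j\}$:

- $(a,\text{old})$ has function $f_a|_{x_j=u}$ and the sign of $a$;
- $(a,\text{new})$ has function $f_a|_{x_j=v}$ and the opposite sign.

To see that this system is balanced, subtract the original identity at $x_j=v$ from the identity at $x_j=u$. Terms with $j\notin S_a$ cancel. The system has at most $2|I|/L<(L/2)^{r-1}$ terms. Fix a transport and functions $\psi$ for each such system by induction.

*The walk.* Read the common features of $x$, and draw $x'\sim\mu$ privately. Let $x^i$ be $x$ with features $j_1,\dots,j_i$ replaced by their values in $x'$. Then $x^0=x$, the context $x^\ell$ is completely known, and a read of any $x^i$ costs at most one read of $x$.

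The states of the walk are pairs $(a,i)$ with $a\in I$ and $0\le i\le\ell$. Give them weights $\phi(a,i)=f_a(x^i)$. Positive terms travel toward layer $\ell$, and negative terms travel toward layer $0$. Thus the states *about to cross step $i$* are $(a,i-1)$ for $a\in I^+$ and $(a,i)$ for $a\in I^-$. On input $a$, the walk starts at $(a,0)$ and obeys four rules.

1. If the current term is about to cross step $i$ and its support omits $j_i$, keep the term and move to the other layer.
2. If the current term is about to cross step $i$ and its support contains $j_i$, read $x_{j_i}$. Identify $(a,\text{old})$ with $(a,i-1)$ and $(a,\text{new})$ with $(a,i)$. Run the transport for $J_i=J(j_i,x_{j_i},x'_{j_i})$ from the current state, on context $x^i$ and with fresh randomness. Move to the state it returns.
3. From $(a,\ell)$ with $a\in I^+$, move to $(b,\ell)$ with $b\in I^-$, chosen with probability proportional to $f_b(x^\ell)$.
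4. At $(b,0)$ with $b\in I^-$, stop and return $b$.

Rule 2 is well defined. Among terms whose support contains $j_i$, the positive terms of $J_i$ are exactly the states about to cross step $i$. Its negative terms are exactly the states that have just crossed. Their values at $x^i$ equal the corresponding weights $\phi$.

*Correctness.* Fix $x$ and $x'$. Let $P$ be the substochastic transition matrix on states of positive weight. Let $\nu$ equal $\phi$ on the starting states $(a,0)$, $a\in I^+$, and zero elsewhere.

Starting states have no incoming transitions. Every other state is entered through exactly one of rules 1–3. If each state sends out its own weight, every non-starting state receives its own weight. For rule 1, this holds because the two weights agree. For rule 2, it is Equation 5 for $J_i$. For rule 3, it is balance at $x^\ell$. In particular, states of weight zero are never entered. Hence $\phi=\nu+\phi P$, and iteration gives

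$$\sum_{t\ge0}\nu P^t\le\phi. \tag{6}$$

In words, when the walk starts from the measure $\nu$, the expected number of visits to each state is at most its weight. The total weight is finite, so the walk halts almost surely from every start of positive weight.

By Equation 6, the mass that stops at $(b,0)$ is at most $f_b(x)$. The total mass that stops is $\sum_{I^+}f_a(x)=\sum_{I^-}f_b(x)$, so all these inequalities are equalities. This proves Equation 5 for each $x'$, and hence on average.

*Load.* The initial reads contribute at most $sL\sum_af_a(x)$. By Equation 6, uses of rule 2 at step $i$ contribute at most the total weight of the positive terms of $J_i$, plus the load of $J_i$ at $x^i$. We may therefore take

$$\psi_a(x)=sLf_a(x)+\mathbb E_{x'}\sum_{i:\,j_i\in S_a}\ \sum_{e\in\{(a,\text{old}),(a,\text{new})\}}\big(f_e^{J_i}+\psi_e^{J_i}\big)(x^i).$$

In each summand, $J_i$ depends on $x$ only through $x_{j_i}$, and the functions depend only on coordinates in $S_a\setminus\{j_i\}$. So $\psi_a$ depends only on $x_{S_a}$.

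Now let $x\sim\mu$ be independent of $x'$. The coordinates of $x^i$ other than $j_i$ have their product law under $\mu$, independently of $(x_{j_i},x'_{j_i})$. Condition on this pair, apply the inductive bound, and then average over the pair. Each summand has expectation at most $(1+C_{r-1})\mathbb E_\mu f_a$. There are at most $2s$ summands, so $\mathbb E_\mu\psi_a\le C_r\mathbb E_\mu f_a$. $\square$

**Corollary 8.** *For systems with at most $3k+1$ terms, the conclusion of Lemma 7 holds with $\Gamma$ in place of $C_r$.*

*Proof.* Put $B=\exp\sqrt{\log(3k+1)\log(2s)}$, $L=2B$ and $r=\lfloor\log(3k+1)/\log B\rfloor+1$. Then $3k+1<B^r$ and $(2s)^{r-1}\le B$. Hence

$$C_r=s(L+2)\sum_{i<r}(2s)^i\le2s(2B+2)B\le8sB^2=\Gamma.\qquad\square$$

## B Upper bounds

*Proof of Theorem 1.* Take the constant $1$, with empty support, as the only positive term. Take the scores as the negative terms. Run the transport of Corollary 8 from the constant term. By Equation 5, it returns $y$ with probability $f_y(x)$.

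Its expected number of reads at $x$ is $\Lambda(x)\le\sum_a\psi_a(x)$. The mean of this sum under $\mu$ is at most $\Gamma(1+\mathbb E_\mu Z)=2\Gamma$. Each $\psi_a$ is nonnegative and depends on a single support, so the stated change of context distribution multiplies its mean by at most $\kappa$. $\square$

*Proof of Theorem 2.* Discard feature values of probability zero. If $\sigma=0$, use Theorem 1. If $\sigma^2>\eta/12$, read every support and sample exactly. This costs at most $ks\le12sk\sigma^2/\eta$, which is within the bound. So assume $0<\sigma^2\le\eta/12$.

We use the Hoeffding decomposition (Efron and Stein, 1981). It writes a function of independent variables as a sum of mutually orthogonal components indexed by sets $U$, where component $U$ depends only on $x_U$. The decomposition is linear, and a function of $x_S$ has nonzero components only for $U\subseteq S$.

Every nonzero component of $Z-1$ therefore has its index set inside some $S_y$. Assign it to the first such $y$, and let $e_y$ be the sum of the components assigned to $y$. Then $e_y$ depends only on $x_{S_y}$, and

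$$Z-1=\sum_ye_y,\qquad\sum_y\mathbb Ee_y^2=\sigma^2.$$

Put $\tau=3\sigma^2/\eta$. The identity

$$(1+k\tau)+\sum_y(e_y-\tau)_+=\sum_yf_y+\sum_y(\tau-e_y)_+$$

defines a balanced system with $3k+1$ terms. Let $R=\sum_y(e_y-\tau)_+$. Since $(e-\tau)_+\le e^2/(4\tau)$, we have $\mathbb ER\le\eta/12$.

A *trial* runs the transport of Corollary 8 from the constant term, and succeeds if it returns one of the $f_y$. Averaged over contexts, its expected number of reads is at most

$$\frac{\mathbb E\Lambda}{1+k\tau}\le\frac{2\Gamma(1+k\tau+\mathbb ER)}{1+k\tau}\le3\Gamma.$$

By Equation 5, a trial returns $y$ with probability $\tilde f_y(x)/(1+k\tau)$, where $0\le\tilde f_y\le f_y$ and $\tilde Z=\sum_y\tilde f_y\ge Z-R$. Conditioned on success, its output has law $\tilde f/\tilde Z$. Since $p\ge\tilde f/Z$, this law is within total variation $1-\tilde Z/Z\le R/Z$ of $p$.

Run up to $n=\lceil4(1+k\tau)\log(3/\eta)\rceil$ independent trials. Output the first success, or an arbitrary class if there is none. When $Z\ge1/2$ and $R\le1/4$, we have $\tilde Z\ge1/4$, so all trials fail with probability at most $\eta/3$. On every context, therefore,

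$$\mathrm{TV}(p,q)\le\mathbf 1[Z<1/2]+4R+\eta/3.$$

The mean of the right side is at most $4\sigma^2+\eta/3+\eta/3\le\eta$. The cost is at most $3\Gamma n$, which is bounded by Equation 3. $\square$

*Proof of Proposition 6.* We combine rejection sampling with a certificate argument in the style of Blum and Impagliazzo (1987). Put $\tau=\sqrt{s/k}$, and call $y$ *heavy* at $z$ if $f_y(z)>\tau$. Every context has at most $2/\tau$ heavy classes.

Repeat the following $s$ times. Among contexts consistent with the reads so far, choose $z$ with the most heavy classes, and read the supports of those classes.

Suppose $y$ is heavy at the true context $x$, and a nonempty set $U\subseteq S_y$ remains unread at the start of a round. Then the round reads some feature in $U$. Otherwise $U$ misses the support of every class heavy at $z$, so in particular $y$ is not heavy at $z$. Overwriting $z_U$ with $x_U$ would make $y$ heavy and keep the others heavy, contradicting the choice of $z$.

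After $s$ rounds and at most $2s^2/\tau$ reads, every class with an unread feature has score at most $\tau$. Use $\tau$ as a rejection-sampling envelope for those classes, and the known scores for the rest. The envelope has total mass at most $2+k\tau$, so this takes at most $2s(2+k\tau)$ further reads in expectation. $\square$

## C Lower bounds

*Proof of Theorem 3.* We may assume $k\sigma^2>9\eta$. Let $X_1,\dots,X_k$ be independent Bernoulli variables with mean $\beta=9\eta^2/(k\sigma^2)<1$. Put $h=\sigma^2/(3\eta)$ and

$$f_y(x)=\frac{1-3\eta}k+hx_y.$$

A positive function of one bit is log-linear. With $W=h\sum_yX_y$, we have $\mathbb EW=3\eta$, $\mathbb EZ=1$ and $\operatorname{Var}Z=\operatorname{Var}W\le\sigma^2$. If $Y\sim p(\cdot|X)$, the Cauchy–Schwarz inequality gives

$$\Pr[X_Y=1]\ge\mathbb E\frac WZ\ge\frac{(\mathbb EW)^2}{\mathbb E[WZ]}\ge\frac{9\eta^2}{3\eta+\sigma^2}>2\eta.$$

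A sampler with error at most $\eta$ must therefore output a class whose feature is $1$ with probability at least $\eta$.

Each newly read feature is $1$ with conditional probability $\beta$. Have the sampler also read the feature of its output. If its original cost is $T$, it now sees at most $\beta(T+1)$ distinct features equal to $1$ in expectation. Hence $\beta(T+1)\ge\eta$. $\square$

We turn to Theorem 4. Let $m$ be a sufficiently large integer, and put

$$w=10^6m,\qquad Q=2^w,\qquad N=Q^{4m+5},\qquad\delta=2e^{-m/1250}.$$

There are $d=2wQ$ features $x_{t,j}\in\{\pm1\}$, indexed by a *slot* $t\in[2w]$ and $j\in[Q]$. Slots $t\le w$ form the left side, and the others form the right side. A *template* $g$ chooses an index $j_t\in[Q]$ and a sign $\xi_t$ in each slot. Write $z_t(g,x)=\xi_tx_{t,j_t}$.

**Lemma 9.** *There are $N$ templates and a probability distribution $\lambda$ on them such that:*

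*(a) For every $x$ and every set $U$ of between $1$ and $4m$ slots, $\sum_g\lambda_g\prod_{t\in U}z_t(g,x)=0$.*

*(b) For either side, every nonempty set of at most $2^m$ templates has a member that shares at most $10m$ of its features on that side with the rest of the set.*

*Proof.* Draw $N$ templates independently and uniformly.

For (a), define a vector $\Phi(g)\in\mathbb R^D$. It has one coordinate for each allowed $U$ and each $(i_t)\in[Q]^U$, equal to $\prod_{t\in U}\xi_t\mathbf 1[j_t=i_t]$. Here $D+1\le2^{2w}Q^{4m}=Q^{4m+2}$. It suffices to show that the origin lies in the convex hull of the sampled vectors.

For any fixed $v$ and any fixed indices, $v^\top\Phi(g)$ averages to zero over the signs. Hence $\Pr[v^\top\Phi(g)\le0]\ge2^{-2w}=Q^{-2}$.

Suppose the hull misses the origin, and let $v$ be its point nearest the origin. Then $v^\top\Phi(g)>0$ for every sample. By Carathéodory's theorem, $v$ lies in the hull of some $D+1$ samples. It is also the nearest point of that smaller hull, so those samples determine it. A union bound over their positions bounds the probability of this event by

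$$N^{D+1}(1-Q^{-2})^{N-D-1}\le\exp\{Q^{4m+2}\log N-Q^{4m+3}/2\}=o(1).$$

For (b), suppose a set of $n\le2^m$ templates violates the condition on one side. More than $10mn$ of their $wn$ index choices on that side are shared. When the templates are revealed in order, at least half of these choices repeat an earlier one. Each choice is a repeat with conditional probability at most $2^m/Q$. The total failure probability is therefore at most

$$2\sum_{n\ge1}N^n2^{wn}(2^m/Q)^{5mn}=2\sum_{n\ge1}\big(2^{5m^2}Q^{6-m}\big)^n=o(1).\qquad\square$$

Fix these templates. For $u\in\{\pm1\}^{2w}$, let

$$H(u)\ \propto\ \Big(\sum_{t\le w}u_t\Big)^{2m}\Big(\sum_{t>w}u_t\Big)^{2m},$$

scaled to have mean one under uniform $u$. The classes are the pairs $(g,u)$ with $\lambda_gH(u)>0$, and their scores are

$$f_{g,u}(x)=\lambda_g\,2^{-2w}H(u)\prod_{t=1}^{2w}\Big(1+\tfrac12u_tz_t(g,x)\Big). \tag{7}$$

For $v=\pm1$ we have $1+v/2=(\sqrt3/2)\,3^{v/2}$. So the model is log-linear and $2w$-local, with nonzero feature weights $\pm\frac12\log3$.

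Call a template *left-active* at $x$ if $|\sum_{t\le w}z_t(g,x)|\ge50m$. Define *right-active* likewise, and call a template *active* if it is both.

**Lemma 10.** *The model in Equation 7 is exactly self-normalized. For uniform $X$, the template of a class drawn from $p(\cdot|X)$ is active with probability at least $1-\delta$.*

*Proof.* Let $\hat H(U)$ be the uniform mean of $H(u)\prod_{t\in U}u_t$. It is zero for $|U|>4m$, since $H$ has degree at most $4m$. Expanding Equation 7 and applying Lemma 9(a),

$$Z(x)=\sum_U2^{-|U|}\hat H(U)\sum_g\lambda_g\prod_{t\in U}z_t(g,x)=\hat H(\emptyset)=1.$$

Equation 7 also gives the joint law of context and class. We have $g\sim\lambda$, and $u$ has density $H$ relative to the uniform distribution. Given $(g,u)$, the $z_t$ are independent with means $u_t/2$.

Let $V$ be a sum of $w$ independent uniform signs. Counting the terms in which $m$ distinct indices each occur twice,

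$$\mathbb EV^{2m}\ge\binom wm\frac{(2m)!}{2^m}\ge\Big(\frac{2wm}{e^2}\Big)^m\ge(500m)^{2m}.$$

So under $H$, the sum of $u$ on a given side has magnitude below $200m$ with probability at most $(2/5)^{2m}$. Otherwise, the sum of $z$ on that side has conditional mean of magnitude at least $100m$. By Hoeffding's inequality, it deviates from that mean by $50m$ or more with probability at most $2e^{-m/800}$. For large $m$, the total failure probability over both sides is at most $\delta$. $\square$

**Lemma 11.** *Let $X$ be uniform, and let $E$ be an event determined by its left side. Suppose $\Pr[E]\ge e^{-\Delta}$, where $\Delta<2\delta\cdot2^m$. Put $\pi_g=\Pr[g\text{ is left-active}\mid E]$, and call $g$ hot if $\pi_g\ge4\delta$. Then $\sum_{g\text{ hot}}\pi_g\le2\Delta$. Without conditioning, no template is hot. The same statements hold on the right.*

*Proof.* Let $G$ be any set of at most $2^m$ templates. Apply Lemma 9(b) repeatedly, each time placing the selected template last among those remaining. In the resulting order, each template has at most $10m$ left features that occur in earlier templates.

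Reveal the left features template by template. For a template to be left-active, its fresh signs must sum to at least $40m$ in magnitude. By Hoeffding's inequality, this has conditional probability at most $2\exp\{-(40m)^2/(2w)\}=\delta$. Taking $|G|=1$ proves the unconditional claim. In general, the number $A$ of left-active members of $G$ satisfies $\mathbb Ee^A\le(1+(e-1)\delta)^{|G|}\le e^{2\delta|G|}$.

Suppose every member of $G$ is hot, and let $M=\sum_{g\in G}\pi_g\ge4\delta|G|$. By Jensen's inequality,

$$M=\mathbb E[A\mid E]\le\log\mathbb E[e^A\mid E]\le\Delta+2\delta|G|\le\Delta+M/2.$$

Hence $M\le2\Delta$ and $|G|\le\Delta/(2\delta)<2^m$. So there are fewer than $2^m$ hot templates in all, and we may take $G$ to contain every one. $\square$

**Lemma 12.** *Give the two sides of a uniform context to two parties. A public-coin protocol that exchanges at most $\delta^{-1/4}$ bits, and whose output is determined by the transcript and coins, outputs an active template with probability at most $17\sqrt\delta$.*

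*Proof.* Fix the coins. Let $n=\lfloor\delta^{-1/4}\rfloor$ and $\Delta=n+m$. For large $m$, this $\Delta$ meets the condition of Lemma 11.

The contexts that reach a node of the protocol tree form a product of a left event and a right event. So the two sides are independent given the node. Call the node *large* if it is reached with probability at least $e^{-\Delta}$. The protocol ends at a leaf that is not large with probability at most $2^ne^{-\Delta}\le e^{-m}$. Every ancestor of a large leaf is large.

Say that a template *turns hot* at a node if it is hot on some side there, and was hot on neither side at the parent. A message changes only the speaker's event. Such a template is therefore hot on the speaker's side, and active on the other side with conditional probability below $4\delta$.

Condition on reaching a large node. By Lemma 11, the probability that some template turning hot there is active is at most $2\Delta\cdot4\delta$. Averaging over the nodes at each depth and summing over depths gives at most $8n\Delta\delta$.

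No template is hot at the root. So if the output never turns hot, it is hot on neither side at the leaf. It is then active with conditional probability at most $16\delta^2$. Altogether, the success probability is at most $e^{-m}+8n\Delta\delta+16\delta^2$, which is at most $17\sqrt\delta$ for large $m$. $\square$

*Proof of Theorem 4.* The model has at most $N2^{2w}=Q^{4m+7}$ classes. Choose the largest $m$ for which this is at most $k$, so that $m=\Theta(\sqrt{\log k})$. Split one class into equal parts, all with the same template, to obtain exactly $k$ classes.

Two parties can simulate a threshold test cheaply (Nisan, 1993). The test compares a number known to the left party with a number known to the right party. Replace these by their ranks among all values that either can take, which are integers of at most $d$ bits. The parties find the first differing bit by binary search, comparing prefixes with public random hashes. For error $\delta$, this uses $O(\log d\cdot\log((\log d)/\delta))=O(m^2)$ bits.

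Now take a threshold sampler with cost at most $\delta^{-1/10}$. Stop it, with an arbitrary output, if it tries to exceed $\delta^{-1/5}$ tests. By Markov's inequality, this happens with probability at most $\delta^{1/10}$. Simulating the stopped sampler takes $O(m^2)\delta^{-1/5}\le\delta^{-1/4}$ bits and fails with probability at most $\delta^{4/5}$. By Lemma 12, the original sampler outputs a class with an active template with probability at most

$$\delta^{1/10}+\delta^{4/5}+17\sqrt\delta\le2\delta^{1/10}.$$

By Lemma 10, the model does so with probability at least $1-\delta$. The sampler's error is therefore at least $1-3\delta^{1/10}$. Applying the data-processing inequality to the same event gives

$$\mathbb E\,\mathrm{KL}(p\,\|\,q)\ge(1-\delta)\log\frac1{2\delta^{1/10}}-\log2=\Omega(m).$$

Since $\log(1/\delta)=\Theta(\sqrt{\log k})$, all the claims hold for a small enough constant $c$. $\square$

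## References

Jacob Andreas and Dan Klein. 2015. When and why are log-linear models self-normalizing? In *Proceedings of NAACL*, pages 244–249.

Jacob Andreas, Maxim Rabinovich, Dan Klein, and Michael I. Jordan. 2015. On the accuracy of self-normalized log-linear models. arXiv:1506.04147.

Per Austrin and Johan Håstad. 2011. Randomly supported independence and resistance. *SIAM Journal on Computing*.

Shalev Ben-David and Srijita Kundu. 2024. Separations in query complexity for total search problems. arXiv:2410.16245.

Walid Bendada and Guillaume Salha-Galvan. 2026. Two-level softmax sampling done right: Correcting bias from size imbalance and dispersion. arXiv:2610.10483.

Manuel Blum and Russell Impagliazzo. 1987. Generic oracles and oracle classes. In *Proceedings of FOCS*.

Jacob Devlin, Rabih Zbib, Zhongqiang Huang, Thomas Lamar, Richard Schwartz, and John Makhoul. 2014. Fast and robust neural network joint models for statistical machine translation. In *Proceedings of ACL*.

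Bradley Efron and Charles Stein. 1981. The jackknife estimate of variance. *Annals of Statistics*.

Adriano Garsia and Stephen Milne. 1981. A Rogers–Ramanujan bijection. *Journal of Combinatorial Theory, Series A*.

Jacob Goldberger and Oren Melamud. 2018. Self-normalization properties of language modeling. arXiv:1806.00913.

Mika Göös, Tom Gur, Siddhartha Jain, and Jiawei Li. 2025. Quantum communication advantage in TFNP. arXiv:2411.03296.

Mika Göös, Alexandros Hollender, Siddhartha Jain, Gilbert Maystre, William Pires, Robert Robere, and Ran Tao. 2022. Separations in proof complexity and TFNP. In *Proceedings of FOCS*.

Prahladh Harsha, Rahul Jain, and Jaikumar Radhakrishnan. 2016. Partition bound is quadratically tight for product distributions. In *Proceedings of ICALP*.

Rahul Jain and Hartmut Klauck. 2010. The partition bound for classical communication complexity and query complexity. In *Proceedings of CCC*.

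Frederic Morin and Yoshua Bengio. 2005. Hierarchical probabilistic neural network language model. In *Proceedings of AISTATS*.

Stephen Mussmann, Daniel Levy, and Stefano Ermon. 2017. Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. In *Proceedings of UAI*.

Noam Nisan. 1993. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*.

Takashi Yamakawa and Mark Zhandry. 2024. Verifiable quantum advantage without structure. *Journal of the ACM*.
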